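# Ensembles under Unknown Noise: Sharp Guarantees for Double-or-Nothing Bootstrapping with Prior Functions in Linear and Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian linear regression, an ensemble with prior functions can sample the posterior exactly if its targets are perturbed with noise of the true variance. In practice that variance is unknown, and each model is often trained on a random half of the data, with weights 0 or 2. We determine the cost of this substitution in linear and kernel regression with a known Gaussian prior, non-adaptive inputs and an infinitely large ensemble. Our metric is the expected KL divergence from the posterior to the ensemble.

Suppose the noise is Gaussian with arbitrary unknown variances, each of the $T$ examples has leverage at most $k/T$, and $T$ exceeds $k$ by a logarithmic factor. Then the double-or-nothing ensemble comes within $30k^2/T$ nats of an oracle that uses the same squared loss and perturbs targets with the true variances. In the worst case, no agent that is ignorant of the variances can improve this rate. When the loss is the true negative log-likelihood, the bound holds relative to the exact posterior and for joint predictions of every order. Up to logarithmic factors, the upper bound extends to symmetric non-Gaussian noise and to even convex losses of bounded curvature.

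## 1 Introduction

An ensemble expresses uncertainty through disagreement among its models, so the quality of its uncertainty depends on how that disagreement is produced. Dwaracherla et al. (2022) study two mechanisms, prior functions and bootstrapping. They argue that prior functions improve joint predictions, and that bootstrapping adds further value when the signal-to-noise ratio varies across inputs.

Two different procedures are called bootstrapping in that work. Its theory adds Gaussian noise to each target, with variance equal to the true noise variance at that input. Its classification experiments multiply each example's loss by a random weight, in the basic version 0 or 2 with equal probability. The first procedure needs to be told how the noise varies. The second is used in the hope that it finds this out from the data. Whether it does so well enough for joint prediction is left open, even for linear regression.

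Classical bootstrap theory does not settle the question. Joint predictions of high order depend on the *density* that the ensemble assigns to the true parameter. The weights produce at most $2^T$ fits, and the prior function blurs each fit on a scale that can be far smaller than the posterior's. An ensemble can therefore approach the posterior in distribution while giving almost no density to the truth.

We answer the question for linear and kernel regression, assuming a known Gaussian prior, non-adaptive inputs and a large ensemble. For Gaussian noise, we bound the cost of using random weights in place of the true variances by a single moment of a random determinant. This bound holds for every design, dimension and sample size. When the leverages are small, it is at most a constant times the sum of their squares, which is of order $d^2/T$ for a balanced design in dimension $d$. We prove a matching worst-case lower bound for all agents that do not know the variances. We then treat symmetric non-Gaussian noise and even convex losses of bounded curvature. This includes models whose posterior has no closed form.

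The proofs rest on an exact identity. Under symmetric noise, the gradient of a model's perturbed loss at the true parameter is the difference of two conditionally independent copies of one random vector. The ensemble reaches the truth when the copies coincide, and the expected log-density of that coincidence is minus an entropy. An upper bound on this entropy takes the place of a local limit theorem.

Section 2 reviews related work and Section 3 defines the agents and metrics. Section 4 treats Gaussian noise, Section 5 treats other symmetric noise, and Section 6 concludes. Proofs are in the appendices.

## 2 Literature review

Exact posterior sampling by perturbing targets and regularizers underlies ensemble sampling (Lu and Van Roy, 2017) and randomized prior functions (Osband et al., 2018). He et al. (2020) and Zanger et al. (2026) construct exact samplers for infinitely wide networks. Janz et al. (2026) give a sharp regret analysis of target-perturbed ensembles in linear bandits. These analyses take the noise level, or a bound on it, as given. Wen et al. (2021) explain why decisions call for accurate joint predictions.

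Random weights have long been used to approximate posteriors (Newton and Raftery, 1994). In fixed dimension the resulting distribution is asymptotically normal with sandwich covariance (Lyddon et al., 2019). Nie and Ročková (2023) combine random weights with a randomly centered penalty and prove contraction rates. For growing dimension, Mammen (1993) treats contrasts and test statistics, and Spokoiny and Zhilova (2015) approximate the law of a likelihood ratio statistic when $d^3/T$ is small. When $d$ is proportional to $T$, standard bootstraps are inconsistent (El Karoui and Purdom, 2018; Clarté et al., 2024). We know of no earlier finite-sample bound on the KL divergence from a posterior to a bootstrap with discrete weights.

Several of our tools have precedents. The link between random subsamples and sign changes of symmetric errors goes back to Hartigan (1969), and related symmetry arguments yield confidence sets (Csáji et al., 2015; Kuchibhotla et al., 2021). Owen and Eckles (2012) advocate double-or-nothing weights. Obtaining a small sum as the difference of two colliding sign patterns is the idea of partial coloring (Beck, 1981). Computing the density of a perturbed minimizer by a change of variables is standard in randomize-then-optimize sampling (Bardsley et al., 2014).

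## 3 Preliminaries

Fix inputs $x_1,\dots,x_T\in\mathbb R^d$. Random inputs are covered by conditioning, provided they are independent of the parameter and the standardized noise. The data $\mathcal D$ consist of the outputs
$$Y_t=x_t^\top\theta_*+\eta_t,\qquad \theta_*\sim N(0,I).$$
The noise terms $\eta_t$ are symmetric about zero, and independent of each other and of $\theta_*$. Their variances $\sigma_t^2$ may depend on $t$ in any way. We write $p$ for the posterior.

Each model in an ensemble is
$$\hat\theta=\arg\min_\theta\ \sum_{t=1}^T W_t\,\varphi_t\big(Y_t+Z_t-x_t^\top\theta\big)+\tfrac12\|\theta-\tilde\theta\|^2,\qquad \tilde\theta\sim N(0,I),\tag{1}$$
with all perturbations drawn independently. This is equivalent to adding the prior function $x\mapsto x^\top\tilde\theta$ to a linear model trained with weight decay.

Until Section 5 the loss is $\varphi_t(r)=\nu_tr^2/2$, with arbitrary fixed $\nu_t>0$. Other prior scales and regularization coefficients are absorbed by rescaling $x_t$ and $\nu_t$. Table 1 lists the two agents we compare.

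| agent | law of a model given $\mathcal D$ | weight $W_t$ | target noise $Z_t$ | perturbation needs $\sigma_t^2$ |
|---|---|---|---|---|
| oracle | $q^\circ$ | $1$ | $N(0,\sigma_t^2)$ | yes |
| double-or-nothing | $q$ | uniform on $\{0,2\}$ | $0$ | no |

*Table 1: Both agents use prior functions and the same loss.*

Following Dwaracherla et al. (2022), we identify a large ensemble with the law $q'(\cdot\mid\mathcal D)$ of one of its models. We evaluate it by
$$\mathbf d(q')=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid\mathcal D)\,\|\,q'(\cdot\mid\mathcal D)\big)
\qquad\text{or}\qquad
\mathcal L(q')=\mathbb E\big[-\log q'(\theta_*\mid\mathcal D)\big].$$
Writing $\mathsf h$ for differential entropy, we have $\mathbf d(q')=\mathcal L(q')-\mathsf h(\theta_*\mid\mathcal D)$ whenever this entropy is finite.

We also consider joint predictions at $\tau$ test inputs, chosen independently of $\theta_*$ and the noise. Let $\mathbf d^\tau_{\rm KL}(q')$ be the expected KL divergence from the true joint law of the test outputs to the ensemble's mixture prediction. In this evaluation each model is equipped with the true test noise, so that only uncertainty about $\theta_*$ is scored.

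## 4 Bayesian linear regression

In this section $\eta_t\sim N(0,\sigma_t^2)$ with $\sigma_t>0$. Define
$$H=I+\sum_t\nu_tx_tx_t^\top,\qquad J=I+\sum_t\nu_t^2\sigma_t^2x_tx_t^\top,\qquad \Pi=I+\sum_t\sigma_t^{-2}x_tx_t^\top .$$
These are the Hessian of the unperturbed loss, the covariance of its gradient at $\theta_*$, and the posterior precision.

For any matrix $A=I+\sum_tc_tx_tx_t^\top$ with given coefficients $c_t\ge0$, define its *leverages* and its reweighted version by
$$\ell_t(A)=c_t\,x_t^\top A^{-1}x_t,\qquad A_w=I+\sum_tw_tc_tx_tx_t^\top .$$
The leverages sum to the effective dimension $\mathrm{tr}(I-A^{-1})\le d$.

We first record the performance of the oracle. Let $\hat\mu=H^{-1}\sum_t\nu_tY_tx_t$ and $r_t=\nu_t\sigma_t^2$.

**Proposition 1 (oracle).** *We have $q^\circ=N(\hat\mu,H^{-1}JH^{-1})$. It minimizes $\mathbf d$ among all Gaussians centered at $\hat\mu$ whose covariance does not depend on the outputs. Moreover,*
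$$\mathbf d(q^\circ)=\frac12\log\frac{\det J\,\det\Pi}{(\det H)^2}\le\frac12\sum_t\ell_t(H)\frac{(r_t-1)^2}{r_t}.$$

Thus, for a given loss, no tuning of the target noise or the prior scale beats the oracle. If $\nu_t=\sigma_t^{-2}$, the oracle is the posterior, as in Proposition 1 of Dwaracherla et al. (2022). The proof is in Appendix A.

### 4.1 Benefits of double-or-nothing bootstrapping

Let $L(A)=\log(1+\|A\|)$ and
$$R(A)=30\sum_t\ell_t(A)^2+4L(A)\sum_{t:\ \ell_t(A)>1/(24L(A))}\ell_t(A).$$

**Theorem 1.** *For all inputs, all loss weights $\nu_t>0$, and Gaussian noise with any variances $\sigma_t^2>0$, the double-or-nothing agent satisfies*
$$\mathbf d(q)-\mathbf d(q^\circ)\ \le\ \log\mathbb E_W\!\left[\frac{\det H\,\det J}{\det H_W\,\det J_W}\right]\ \le\ \frac{R(H)+R(J)}2 .\tag{2}$$
*In particular, if all leverages of $H$ and $J$ are at most $k/T$ and $T\ge24k\max\{L(H),L(J)\}$, then*
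$$\mathbf d(q)\le\mathbf d(q^\circ)+\frac{30k^2}{T}.$$

The theorem imposes no smoothness or other structure on the variances. Each example may have its own, in which case no individual variance can be estimated consistently. Examples of high leverage are also allowed in (2), and each contributes at most $O(L)$.

When $\nu_t=\sigma_t^{-2}$, the term $\mathbf d(q^\circ)$ vanishes. Under the leverage condition, the ensemble then converges to the posterior whenever $k=o(\sqrt T)$. By Pinsker's inequality, the expected total variation distance is at most $4k/\sqrt T$.

Both ingredients matter. Without the prior function, $q$ is discrete and $\mathbf d(q)=\infty$. Without bootstrapping, Theorem 1 of Dwaracherla et al. (2022) applies to unbiased agents with i.i.d. inputs. It keeps $\mathbf d$ bounded away from zero unless the signal-to-noise ratio is equal in all directions.

The proof, in Appendices B.1–B.3, has three steps. The collision identity reduces the problem to the log-determinant of the Hessian under weights conditioned to reach the truth. We cannot compute the law of these weights, but its divergence from the uniform law is bounded by a log-determinant of the same kind. The two bounds combine to give the first inequality in (2). The Brascamp–Lieb inequality then splits the determinant moment into one term per example.

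### 4.2 Limits on what can be achieved

The rate in Theorem 1 is a cost of not knowing the noise, and it applies to every method.

**Theorem 2.** *Let $T=nd$ with $n\ge200$, let each coordinate vector appear $n$ times among the inputs, and let $\nu_t=1$. Give each coordinate vector a noise variance in $\{1,\,1+n^{-1/2}\}$. For every agent $q'$ that depends only on the inputs and outputs, some assignment of variances yields*
$$\mathbf d(q')\ge\mathbf d(q^\circ)+\frac{d^2}{1000\,T}.$$
*For every assignment, the double-or-nothing agent has $\mathbf d(q)\le\mathbf d(q^\circ)+30d^2/T$.*

The second term of $R$ cannot be dropped either. At extreme signal-to-noise ratios, the $2^T$ fits are too few to cover the posterior.

**Proposition 2.** *Let $d=1$, $x_t=8^{T/2}$ and $\nu_t=\sigma_t=1$. Then $\sum_t\ell_t(H)^2\le1/T$ and $R(H)=O(T)$, while $\mathbf d(q)\ge T$ for all sufficiently large $T$.*

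Both proofs are in Appendix B.4.

### 4.3 Joint predictions and kernel regression

Theorem 1 controls joint predictions of all orders at once.

**Corollary 1.** *In the setting of Theorem 1, for every $\tau$ and all test inputs,*
$$\mathbf d^\tau_{\rm KL}(q)\le\mathbf d^\tau_{\rm KL}(p)+\mathbf d(q^\circ)+\tfrac12\big(R(H)+R(J)\big).$$
*Suppose further that training and test inputs are i.i.d., that $\nu$ and $\sigma$ are functions of the input with $\nu\sigma^2\in[1/\kappa,\kappa]$, and that $\tau\ge T$. Then, averaging over inputs,*
$$\mathbf d^\tau_{\rm KL}(q)\le\big(1+2(\kappa-1)^2\big)\,\mathbf d^\tau_{\rm KL}(p)+\tfrac12\mathbb E\big[R(H)+R(J)\big],
\qquad
\mathbf d^\tau_{\rm KL}(p)\ge\frac1{4\kappa}\,\mathbb E\sum_t\ell_t(H).$$

The proof is in Appendix A. In the second part, the posterior's own loss is at least a multiple of the sum of the leverages. When the leverages are small, the additive term involves only their squares.

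Theorem 1 and Corollary 1 remain true when the $x_t$ are feature vectors in a Hilbert space. On the orthogonal complement of the training inputs, $p$, $q$ and $q^\circ$ all equal the prior, independently of the other coordinates, so one may restrict to the span. This covers Gaussian process regression with any kernel, including a neural tangent kernel, provided that the prior, the prior functions and the regularizer use the same kernel.

For example, take $T$ equally spaced inputs on a circle and $\nu_t=\sigma_t=1$. Let the kernel be stationary, with Fourier coefficients $O(|j|^{-2s})$ for some $s>1/2$. The leverages are equal by symmetry and sum to $O(T^{1/(2s)})$. Hence $\mathbf d(q)=O(T^{1/s-1})$. For $s>1$, the divergence between the laws of the entire function tends to zero.

## 5 Regression with non-Gaussian noise

We now allow any symmetric noise. Let each $\varphi_t$ in (1) be even, convex and twice continuously differentiable. Put $\nu_t=\mathbb E\varphi_t''(\eta_t)$ and $j_t=\mathbb E\varphi_t'(\eta_t)^2$, and assume that $0<\nu_t<\infty$ and $j_t<\infty$. Define
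$$H=I+\sum_t\nu_tx_tx_t^\top,\qquad J=I+\sum_tj_tx_tx_t^\top,\qquad \mathcal L^\circ=\tfrac12\log\det\big(2\pi e\,H^{-1}JH^{-1}\big).$$
For squared loss these matrices agree with those of Section 4, and $\mathcal L^\circ=\mathcal L(q^\circ)$.

**Theorem 3.** *Suppose in addition that $\varphi_t''\le\beta\nu_t$ everywhere, for all $t$. Let $\ell=\max_t\ell_t(H)$. Then the double-or-nothing agent satisfies*
$$\mathcal L(q)\le\mathcal L^\circ+6\beta^2\,\ell\,\log(e\|H\|)\,\log\det(HJ).$$
*If each $\eta_t$ has density proportional to $e^{-\varphi_t}$, then the divergence from the exact posterior satisfies*
$$\mathbf d(q)\le12\beta^2\,\ell\,\log(e\|H\|)\,\log\det H .$$

The proof is in Appendix C. If $\beta$ is bounded, $\ell=O(d/T)$, and $\|H\|$ and $\|J\|$ are polynomial in $T$, both remainders are $O(d^2\log^2T/T)$.

For squared loss we have $\beta=1$, and the first bound needs no moment beyond the variance. The second bound covers non-conjugate models such as regression with logistic-distributed noise, where $\beta=3/2$. There a single convex minimization gives an approximate posterior sample, with no Markov chain or importance weights.

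## 6 Conclusion

In linear and kernel regression with Gaussian noise and small leverages, random half-samples combined with prior functions perform nearly as well as target perturbations that know every noise variance. The gap is bounded by a constant times the sum of squared leverages, and this order is unavoidable in the worst case. Up to logarithmic factors, the guarantee extends to other symmetric noise and to robust losses.

The analysis has limits. It requires symmetric noise, so it does not cover classification. It requires convexity, so it does not cover networks that learn features. It also assumes prior functions drawn from the true prior, non-adaptive inputs and an infinitely large ensemble. An extension to adaptively collected data would be especially useful for bandits.

# Appendices

Throughout, $\phi$ is the standard Gaussian density and $\mathbb I$ is mutual information. We use the Donsker–Varadhan inequality
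$$\mathbb E_Q f\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f.\tag{3}$$

## A Evaluation metrics

### A.1 Proof of Proposition 1

An oracle model equals $\hat\mu+H^{-1}(\tilde\theta+\sum_t\nu_tZ_tx_t)$, so its covariance given the data is $\Sigma=H^{-1}JH^{-1}$. The error
$$\theta_*-\hat\mu=H^{-1}\Big(\theta_*-\sum_t\nu_t\eta_tx_t\Big)$$
has mean zero and the same covariance. Hence $N(\hat\mu,\Sigma')$ has log loss $\frac12\log\det(2\pi\Sigma')+\frac12\mathrm{tr}(\Sigma'^{-1}\Sigma)$. This is minimized at $\Sigma'=\Sigma$, with value $\mathcal L^\circ$. So far only second moments of the noise have been used.

For Gaussian noise, $\mathsf h(\theta_*\mid\mathcal D)=\frac12\log\det(2\pi e\,\Pi^{-1})$, which gives the formula for $\mathbf d(q^\circ)$. By concavity of $\log\det$,
$$\log\frac{\det J}{\det H}\le\sum_t(r_t-1)\ell_t(H),\qquad\log\frac{\det\Pi}{\det H}\le\sum_t(r_t^{-1}-1)\ell_t(H).$$
Adding these proves the bound. ∎

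### A.2 Proof of Corollary 1

The difference $\mathbf d^\tau_{\rm KL}(q)-\mathbf d^\tau_{\rm KL}(p)$ is the expected KL divergence from the posterior's prediction to the ensemble's. These predictions are obtained by passing $p$ and $q$ through the same channel. By data processing, the difference is at most $\mathbf d(q)$. Theorem 1 gives the first claim.

For i.i.d. inputs, put $z_t=x_t/\sigma_t$ and $\Pi_n=I+\sum_{t\le n}z_tz_t^\top$. Since $\det\Pi_{n-1}/\det\Pi_n=1-z_n^\top\Pi_n^{-1}z_n$, we have for $\tau\ge T$
$$\mathbf d^\tau_{\rm KL}(p)=\frac12\mathbb E\log\frac{\det\Pi_{T+\tau}}{\det\Pi_T}\ge\frac12\sum_{n=T+1}^{2T}\mathbb E\,z_n^\top\Pi_n^{-1}z_n=\frac12\sum_{n=T+1}^{2T}\frac{\mathbb E\,\mathrm{tr}(I-\Pi_n^{-1})}n\ge\frac14\mathbb E\,\mathrm{tr}(I-\Pi_T^{-1}).$$
The second equality uses exchangeability.

Because $\Pi_T-I\succeq(H-I)/\kappa$, the last trace is at least $\kappa^{-1}\sum_t\ell_t(H)$. This proves the lower bound. Proposition 1 then gives
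$$\mathbb E\,\mathbf d(q^\circ)\le\frac{(\kappa-1)^2}{2\kappa}\,\mathbb E\sum_t\ell_t(H)\le2(\kappa-1)^2\,\mathbf d^\tau_{\rm KL}(p).$$
Substituting this in the first claim completes the proof. ∎

## B Bayesian linear regression

### B.1 The density of the ensemble at the true parameter

This subsection works in the general setting of Section 5, with bounded $\varphi_t''$.

By symmetry, we can write $\eta_t=\epsilon_t\xi_t$, where $\xi_t=|\eta_t|$ and $\epsilon$ is uniform on $\{\pm1\}^T$ and independent of $(\xi,\theta_*)$. For $e\in\{\pm1\}^T$ and $w\in\{0,2\}^T$, define
$$S(e)=\sum_te_t\varphi_t'(\xi_t)x_t,\qquad F=\theta_*-S(\epsilon),\qquad\mathcal H(w)=I+\sum_tw_t\varphi_t''(\xi_t)x_tx_t^\top .$$
The vector $F$ has mean zero and covariance $J$. Given $\xi$, it has density
$$\rho_\xi(f)=2^{-T}\sum_e\phi\big(f+S(e)\big).$$

Given $(\theta_*,\epsilon,\xi)$, draw a second sign vector $\epsilon'$ with
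$$\mathbb P(\epsilon'=e\mid\theta_*,\epsilon,\xi)=\frac{2^{-T}\phi(F+S(e))}{\rho_\xi(F)},\qquad\text{and set}\quad V_t=1-\epsilon_t\epsilon_t'\in\{0,2\}.\tag{4}$$
By Bayes' rule, (4) is also the law of $\epsilon$ given $(F,\xi)$. Thus $\epsilon$ and $\epsilon'$ are i.i.d. conditionally on $(F,\xi)$.

Finally, put
$$\delta=\tfrac12\log\det(2\pi eJ)-\mathsf h(F\mid\xi).$$
Gaussians maximize entropy for a given covariance, so $\delta\ge0$. Also $\delta<\infty$, because $\mathsf h(F\mid\xi)\ge\mathsf h(\theta_*)$.

**Lemma 1 (collision identity).** *We have*
$$q(\theta_*\mid\mathcal D)=\rho_\xi(F)\;\mathbb E\big[\det\mathcal H(V)\,\big|\,\theta_*,\epsilon,\xi\big].$$
*Consequently,*
$$\mathcal L(q)-\mathcal L^\circ\le\mathbb E\log\frac{\det H}{\det\mathcal H(V)}-\delta.\tag{5}$$

*Proof.* Given $\mathcal D$ and $W=w$, the minimizer in (1) solves $\Psi_w(\hat\theta)=\tilde\theta$, where
$$\Psi_w(\theta)=\theta-\sum_tw_t\varphi_t'(Y_t-x_t^\top\theta)x_t .$$
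This map is the gradient of a strongly convex $C^2$ function, so it is a $C^1$ diffeomorphism of $\mathbb R^d$. Given $\mathcal D$, the pair $(\hat\theta,W)$ therefore has density
$$q(\theta,w\mid\mathcal D)=2^{-T}\phi\big(\Psi_w(\theta)\big)\det\nabla\Psi_w(\theta).\tag{6}$$

Evaluate this at $\theta=\theta_*$. Since $\varphi_t''$ is even, $\nabla\Psi_w(\theta_*)=\mathcal H(w)$. Parametrize the weights bijectively by $w_t=1-\epsilon_te_t$, so that $w_t\epsilon_t=\epsilon_t-e_t$. Since $\varphi_t'$ is odd,
$$\Psi_w(\theta_*)=\theta_*-S(\epsilon)+S(e)=F+S(e).\tag{7}$$
Summing (6) over $e$ and using (4) proves the identity.

Jensen's inequality now gives $\mathcal L(q)\le\mathsf h(F\mid\xi)-\mathbb E\log\det\mathcal H(V)$. Subtracting $\mathcal L^\circ=\frac12\log\det(2\pi eJ)-\log\det H$ gives (5). ∎

### B.2 Proof of the first inequality in Theorem 1

For squared loss, $\mathcal H(w)=H_w$. Write $G_A(w)=\log(\det A/\det A_w)$.

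**Lemma 2.** *For squared loss and Gaussian noise,*
$$\mathrm{KL}\big(\mathrm{law}(V)\,\|\,\mathrm{law}(W)\big)\le\mathbb E\,G_J(V)-\delta .$$

*Proof.* Consider an auxiliary regression problem with the same $\theta_*$, inputs $\bar x_t=\nu_t\sigma_tx_t$, standard Gaussian noise $\bar\eta_t=\eta_t/\sigma_t$, and unit loss weights. Denote its data by $\bar{\mathcal D}$ and its posterior by $\bar p$.

Since $\bar\eta_t\bar x_t=\nu_t\eta_tx_t$, the objects $\epsilon$, $S$, $F$, $\rho_\xi$ and $V$ are the same in both problems. In the auxiliary problem, the Hessian and the posterior precision both equal $J$.

Let $\mathbb Q$ be the law of $(\bar{\mathcal D},\theta_*,V)$. Let $\mathbb P'$ be the law of $(\bar{\mathcal D},\hat\theta,W)$, where $\hat\theta$ is trained on the auxiliary problem. By (4), (6) and (7), their conditional densities given $\bar{\mathcal D}$, evaluated at $(\theta_*,V)$, are respectively
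$$\bar p(\theta_*\mid\bar{\mathcal D})\,\frac{2^{-T}\phi(F+S(\epsilon'))}{\rho_\xi(F)}\qquad\text{and}\qquad2^{-T}\phi\big(F+S(\epsilon')\big)\det J_V .$$
The factors involving $\phi$ cancel in the ratio. Using $\mathsf h(\theta_*\mid\bar{\mathcal D})=\frac12\log\det(2\pi eJ^{-1})$, we obtain
$$\mathrm{KL}(\mathbb Q\|\mathbb P')=-\mathsf h(\theta_*\mid\bar{\mathcal D})+\mathsf h(F\mid\xi)-\mathbb E\log\det J_V=\mathbb E\,G_J(V)-\delta .$$
Keeping only the weights cannot increase the divergence. ∎

Apply (3) to $f=G_H+G_J$ on the finite set $\{0,2\}^T$, and use Lemma 2:
$$\mathbb E\,G_H(V)+\mathbb E\,G_J(V)\le\mathbb E\,G_J(V)-\delta+\log\mathbb E\,e^{G_H(W)+G_J(W)} .$$
The unknown term $\mathbb E\,G_J(V)$ cancels. Combining with (5) gives
$$\mathbf d(q)-\mathbf d(q^\circ)=\mathcal L(q)-\mathcal L^\circ\le\log\mathbb E\,e^{G_H(W)+G_J(W)}-2\delta .$$
Since $\delta\ge0$, the first inequality in (2) follows. ∎

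### B.3 Proof of the second inequality in Theorem 1

By Cauchy–Schwarz, it suffices to prove the following lemma.

**Lemma 3.** *For every $A=I+\sum_tc_tx_tx_t^\top$ with $c_t\ge0$, we have $\log\mathbb E(\det A/\det A_W)^2\le R(A)$.*

We use the geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 1998) in its Gaussian form. Let $v_t\in\mathbb R^d$ be unit vectors and let $\gamma_t>0$ satisfy $\sum_t\gamma_tv_tv_t^\top\preceq I$. Let $U$ be a $d\times m$ matrix of independent standard Gaussians. Then for measurable $f_t:\mathbb R^m\to[0,\infty)$,
$$\mathbb E\prod_tf_t(U^\top v_t)\le\prod_t\Big(\mathbb E\,f_t(U^\top v_t)^{1/\gamma_t}\Big)^{\gamma_t}.\tag{8}$$
The usual statement assumes $\sum_t\gamma_tv_tv_t^\top=I$. The version above follows by adding eigenvectors of the deficit, with functions equal to 1.

*Proof.* Write $\ell_t=\ell_t(A)$ and $L=L(A)$, and discard indices with $\ell_t=0$. Put
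$$a_t=\sqrt{c_t}\,A^{-1/2}x_t,\qquad N=e^L=1+\|A\|,\qquad\alpha=1-1/N\ge\tfrac12 .$$
Then $\|a_t\|^2=\ell_t$ and $\sum_ta_ta_t^\top=I-A^{-1}\preceq\alpha I$.

The matrix $A^{-1/2}A_WA^{-1/2}=I+\sum_t(W_t-1)a_ta_t^\top$ is positive definite. Taking $m=4$, a Gaussian integral gives
$$\Big(\frac{\det A}{\det A_W}\Big)^2=\mathbb E_U\exp\Big(-\tfrac12\sum_t(W_t-1)\|U^\top a_t\|^2\Big).$$
Averaging over $W$ turns the right side into $\mathbb E_U\prod_t\cosh(\frac12\|U^\top a_t\|^2)$.

Apply (8) with $v_t=a_t/\sqrt{\ell_t}$ and $\gamma_t=\ell_t/\alpha\le2\ell_t$. The variable $\frac12\|U^\top v_t\|^2$ has density $ue^{-u}$ on $[0,\infty)$. Hence
$$\log\mathbb E\Big(\frac{\det A}{\det A_W}\Big)^2\le\sum_t2\ell_t\log K(\ell_t),\qquad K(\ell)=\int_0^\infty ue^{-u}\cosh(\ell u)^{\alpha/\ell}\,du\ \ge1 .$$

Since $\cosh s\le e^s$ for $s\ge0$, we always have $K(\ell)\le\int_0^\infty ue^{-u/N}du=N^2$. So every summand is at most $4L\ell_t$.

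Now suppose $\ell\le1/(24L)$, and split the integral at $u=1/(2\ell)$.

- For $u\le1/(2\ell)$, we have $\cosh(\ell u)^{\alpha/\ell}\le e^{\ell u^2/2}\le1+\frac12\ell u^2e^{u/4}$. This range contributes at most $1+3(4/3)^4\ell\le1+10\ell$.
- For $s\ge1/2$, we have $\cosh s\le e^{s-1/3}$. So the range $u>1/(2\ell)$ contributes at most $N^2e^{-\alpha/(3\ell)}\le e^{2L-1/(6\ell)}\le e^{-1/(12\ell)}\le5\ell$.

Thus $K(\ell)\le1+15\ell$, and the corresponding summand is at most $30\ell^2$. ∎

Under the final hypotheses of Theorem 1, the second sum in $R$ is empty and $\sum_t\ell_t^2\le k^2/T$, for both $H$ and $J$. This completes the proof of the theorem.

### B.4 Proofs of Theorem 2 and Proposition 2

**Proof of Theorem 2.** All leverages of $H$ and $J$ are at most $1/n=d/T$. Both $L(H)$ and $L(J)$ are at most $\log(2n+2)$, which is at most $n/24$ for $n\ge200$. Theorem 1 gives the upper bound.

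For the lower bound, put $\varepsilon=n^{-1/2}$. Draw independent fair bits $b_1,\dots,b_d$, and give coordinate $i$ the variance $1+b_i\varepsilon$. The average of $\mathbf d(q')$ over $b$ is minimized when $q'$ is the posterior in this mixture model. Its minimum is $\mathbb I(\theta_*;b\mid\mathcal D)$. The coordinates are independent, so this equals $d\,I_1$, where $I_1$ is the same quantity for one coordinate.

For one coordinate, let $P_0,P_1$ be the laws of its $n$ outputs under the two variances. Let $p_0,p_1$ be the corresponding posteriors, and let $p_{\rm mix}$ be the posterior in the mixture model. Write $\mathrm{Hel}^2(f,g)=\int(\sqrt f-\sqrt g)^2$, which is at most $\mathrm{KL}(f\|g)$. The triangle inequality gives
$$I_1=\frac12\sum_{b=0,1}\int\mathrm{KL}(p_b\|p_{\rm mix})\,dP_b\ge\frac14\int\mathrm{Hel}^2(p_0,p_1)\,d(P_0\wedge P_1).$$

Conditioning on the parameter shows that $\mathrm{KL}(P_1\|P_0)\le\frac n2(\varepsilon-\log(1+\varepsilon))\le\frac14$. By Pinsker's inequality, $P_0\wedge P_1$ has mass at least $0.64$.

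The two posteriors are Gaussian, with variance ratio $r=1+n\varepsilon/(n+1+\varepsilon)\in[1+\varepsilon/2,\,2]$. Whatever their means,
$$\mathrm{Hel}^2(p_0,p_1)\ge2-2\Big(\frac{2\sqrt r}{1+r}\Big)^{1/2}\ge\frac{(\sqrt r-1)^2}{1+r}\ge\frac1{70n}.$$
Therefore $I_1\ge1/(440n)$.

By Proposition 1, a coordinate with variance $\sigma^2$ contributes
$$\frac12\log\Big(1+\frac{n(\sigma^2-1)^2}{\sigma^2(1+n)^2}\Big)$$
to $\mathbf d(q^\circ)$. This is zero when $b_i=0$ and at most $1/(2n^2)$ when $b_i=1$. The average of $\mathbf d(q')-\mathbf d(q^\circ)$ is thus at least
$$d\Big(\frac1{440n}-\frac1{4n^2}\Big)\ge\frac d{1000n}=\frac{d^2}{1000\,T}.$$
Some assignment attains at least this average. ∎

**Proof of Proposition 2.** Put $B=8^T$ and $M=1+2TB$. Each leverage is at most $1/T$ and $L(H)=O(T)$, which proves the first two claims. By (6),
$$q(\theta_*\mid\mathcal D)=2^{-T}\sum_w\Big(1+B\sum_tw_t\Big)\phi(U_w),\qquad U_w=\theta_*-\sqrt B\sum_tw_t\eta_t .$$

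For $w\ne0$, the Gaussian variable $U_w$ has variance at least $4B$. By a union bound, the probability that $|U_w|\le\sqrt{2\log M}$ for some $w\neq0$ is at most $2^T\sqrt{(\log M)/B}$. Outside this event $q(\theta_*\mid\mathcal D)\le1$, and on it $q(\theta_*\mid\mathcal D)\le M$. Hence
$$\mathcal L(q)\ge-2^{-T/2}(\log M)^{3/2}=-o(1).$$
Also $\mathsf h(\theta_*\mid\mathcal D)\le\frac12\log(2\pi e)-\frac T2\log8$. Since $\frac12\log8>1$, we get $\mathbf d(q)\ge T$ for large $T$. ∎

## C Regression with non-Gaussian noise

**Proof of Theorem 3.** We bound the right side of (5). Write $\ell_t=\ell_t(H)$, and assume $\ell>0$, since otherwise all inputs vanish and the claim is trivial. Put
$$a_t=\sqrt{\nu_t}\,H^{-1/2}x_t,\qquad c_t=\frac{\varphi_t''(\xi_t)}{\nu_t},\qquad\Delta=\sum_t(V_tc_t-1)a_ta_t^\top .$$
The $c_t$ are independent, lie in $[0,\beta]$ and have mean 1. In particular $\beta\ge1$. We also have $\sum_ta_ta_t^\top\preceq I$ and
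$$I+\Delta=H^{-1/2}\mathcal H(V)H^{-1/2}\succeq I/\|H\| .$$

For $z\ge1/\|H\|$,
$$z-1-\log z=(z-1)^2\int_0^1\frac{s\,ds}{1+s(z-1)}\le(z-1)^2\log(e\|H\|).$$
Applying this to the eigenvalues of $I+\Delta$ gives
$$\log\frac{\det H}{\det\mathcal H(V)}\le-\mathrm{tr}\,\Delta+\log(e\|H\|)\,\|\Delta\|_F^2 .\tag{9}$$
We control both terms through the information that $F$ carries about the signs:
$$\mathbb I(\epsilon;F\mid\xi)=\mathsf h(F\mid\xi)-\mathsf h(\theta_*)\le\tfrac12\log\det J.\tag{10}$$

*The linear term.* Let $m_t=\mathbb E[\epsilon_t\mid F,\xi]$. Since $\epsilon$ and $\epsilon'$ are conditionally i.i.d., $\mathbb E[V_t\mid F,\xi]=1-m_t^2$. By Pinsker's inequality and the independence of the signs given $\xi$,
$$\sum_t\mathbb E\,m_t^2\le2\sum_t\mathbb I(\epsilon_t;F\mid\xi)\le2\,\mathbb I(\epsilon;F\mid\xi).$$
Together with (10), this gives
$$\mathbb E[-\mathrm{tr}\,\Delta]=\sum_t\ell_t\,\mathbb E[c_tm_t^2]\le\beta\ell\log\det J.\tag{11}$$

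*The quadratic term.* Let $\zeta_t=\epsilon_t\epsilon_t'$. Write $\Delta=\Delta_1-\Delta_2$, where
$$\Delta_1=\sum_t(c_t-1)a_ta_t^\top,\qquad\Delta_2=\sum_t\zeta_tc_ta_ta_t^\top .$$
By independence, $\mathbb E\|\Delta_1\|_F^2\le\beta\sum_t\ell_t^2$.

Next, $\|\Delta_2\|_F^2=\zeta^\top M\zeta$, where $M_{st}=c_sc_t(a_s^\top a_t)^2$. The matrix $M$ is positive semidefinite and depends only on $\xi$. Its row sums give $\|M\|\le\beta^2\ell$, and $\mathrm{tr}\,M\le\beta^2\sum_t\ell_t^2$.

Let $u=1/(4\beta^2\ell)$, let $\zeta^0$ be a uniform sign vector, and let $g\sim N(0,I_T)$. For fixed $\xi$,
$$\log\mathbb E\,e^{u\,\zeta^{0\top}M\zeta^0}=\log\mathbb E\,e^{\sqrt{2u}\,g^\top M^{1/2}\zeta^0}\le\log\mathbb E\,e^{u\,g^\top Mg}=-\tfrac12\log\det(I-2uM)\le2u\,\mathrm{tr}\,M .$$

Given $\xi$, both $\epsilon$ and $\epsilon'$ are uniform. Two applications of data processing give
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\zeta\mid\xi)\,\|\,\mathrm{law}(\zeta^0)\big)\le\mathbb I(\epsilon;\epsilon'\mid\xi)\le\mathbb I(\epsilon;F\mid\xi).$$
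Applying (3) conditionally on $\xi$, and then (10), yields
$$\mathbb E\|\Delta_2\|_F^2\le2\beta^2\ell\log\det J+2\beta^2\sum_t\ell_t^2 .$$

Since $\sum_t\ell_t^2\le\ell\,\mathrm{tr}(I-H^{-1})\le\ell\log\det H$, we conclude that
$$\mathbb E\|\Delta\|_F^2\le2\,\mathbb E\|\Delta_1\|_F^2+2\,\mathbb E\|\Delta_2\|_F^2\le\beta^2\ell\,(4\log\det J+6\log\det H).\tag{12}$$
Combining (5), (9), (11) and (12) proves the first claim.

*Comparison with the posterior.* Suppose $\eta_t$ has density proportional to $e^{-\varphi_t}$. This density has exponential tails and $\varphi_t'$ grows at most linearly. Integration by parts therefore gives $j_t=\nu_t$, so $J=H$.

Stam's inequality in matrix form (Stam, 1959; Dembo et al., 1991) states that a smooth density with finite Fisher information matrix $\mathcal I$ has entropy at least $\frac12\log\det(2\pi e\,\mathcal I^{-1})$. The gradient of the log posterior at $\theta_*$ is $-F$, so the posterior's Fisher matrix has expectation $\mathbb E[FF^\top]=H$. By Jensen's inequality,
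$$\mathsf h(\theta_*\mid\mathcal D)\ge\tfrac12\log\det(2\pi eH^{-1})=\mathcal L^\circ .$$
Hence $\mathbf d(q)\le\mathcal L(q)-\mathcal L^\circ$, and the second claim follows from the first. ∎
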